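# Non-Stochastic Matroid Bandit Optimization: The Price of Adversarial Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matroid bandit optimization with semi-bandit feedback and arbitrary rewards in $[0,1]$. After seeing each action, an adversary may falsify observations, up to a known fraction $\epsilon$ of each base arm's pulls so far. For i.i.d. rewards, this costs $\Theta(\epsilon)$ per selected arm and round, however many arms there are. We determine what replaces this rate without the stochastic assumption.

For every matroid of rank $K$ on $N$ arms, our algorithm `TMM` has expected regret at most $(\lambda+4\epsilon)(KT+N)+4\sqrt{NKT\ln(N/K)}$ against adaptively chosen rewards, where
$$\lambda=\epsilon\ln\frac{1+\ln(N/K)}{\epsilon}.$$
On uniform and balanced partition matroids with $N\ge5K$, we prove that the optimal long-run cost is $\Theta(\min\{1,\lambda\})$. It is $(1+o(1))\lambda$ when $N/K\to\infty$ and $\lambda\to0$. The tolerable fraction of contamination therefore vanishes, at the rate $1/\ln\ln(N/K)$. For rewards fixed in advance on the same partition matroids, the optimal long-run cost is $\Theta(\epsilon\ln(1/\epsilon))$, independently of $N$.

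*Keywords:* Multi-Armed Bandits, Matroids, Adversarial Rewards, Robustness, Breakdown Point.

## 1. Introduction

Choosing a spanning tree, a fixed number of items, or one item from each of several groups amounts to choosing a basis of a matroid. In matroid bandit optimization [1], a learner makes this choice for $T$ rounds and sees only the rewards of the items it selects.

In routing applications, those observations come from the network and may be false. Tao, Cheng, Dressler, Cai and Yu [2] study an adversary who can falsify an $\epsilon$ fraction of each arm's feedback. For i.i.d. rewards they obtain regret $\widetilde O(\sqrt{NKT}+\epsilon KT)$, so a constant fraction of false feedback is tolerable at any problem size. They propose other adversarial models, including adaptive adversaries, as a direction for future work.

Link quality, however, changes over time and reacts to earlier routing decisions. This creates a new attack. The adversary can report truthfully while an arm is pulled often, saving its allowance. Once the arm is pulled rarely, those savings can conceal a long period in which it is the best arm. We ask how much this attack costs, and whether a constant fraction of contamination remains tolerable.

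**Prior Arts.** Contamination of a fraction of the observations has been studied for stochastic bandits [3, 4] and stochastic matroid bandits [2]. Algorithms for non-stochastic rewards [5, 6], including the recent best-of-both-worlds matroid algorithm [7], use observations that are determined before the action is drawn. The corruption model of [8, 9] has the same restriction.

The closest work combines non-stochastic rewards with an attacker who sees the action and has a known total budget $C$. Yang et al. [10] use a biased estimator to obtain a corruption term $\widetilde O(NC)$ for $N$ arms, and show that knowledge of the budget is necessary. Liu et al. [11] and Di and Gu [12] treat linear bandits. Any guarantee in terms of a total budget must pay $\Omega(\min\{T,NC\})$; see [13]. With $C=\epsilon T$, such guarantees become trivial once $\epsilon$ is of order $1/N$.

**Our Contributions.** We assume rewards in $[0,1]$ and a known $\epsilon\in(0,1/2]$. For the balanced partition matroid with $N\ge5K$, the optimal regret per selected arm and round, as $T\to\infty$, is as follows. The case $K=1$ is the classical multi-armed bandit.

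| Rewards | Optimal rate | Rate tends to zero if and only if |
|---|---|---|
| i.i.d. (cf. [2, 3]) | $\Theta(\epsilon)$ | $\epsilon\to0$ |
| oblivious | $\Theta(\epsilon\ln(1/\epsilon))$ | $\epsilon\to0$ |
| adaptive | $\Theta(\min\{1,\lambda\})$ | $\epsilon\ln\ln(N/K)\to0$ |

- We introduce `TMM`, which trims importance-weighted losses online. On every matroid, it achieves rate at most $\lambda+4\epsilon$ against adaptive rewards (Theorem 1). The dependence on the number of arms thus drops from linear to doubly logarithmic.
- We show that the double logarithm is necessary on uniform and balanced partition matroids. The bounds agree in their leading constant when $N/K\to\infty$ and $\lambda\to0$ (Theorem 3).
- For oblivious rewards on partition matroids, we give a second algorithm whose long-run rate does not depend on $N$ (Theorem 2).
- We prove a matching lower bound for oblivious rewards. Already with two arms, a robust learner must pay order $\epsilon\ln(1/\epsilon)$ per round on some sequence that is never contaminated (Theorem 4).

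Our algorithms use entropic regularization [6], implicit exploration [14], and ideas from specialist experts [15] and quantile regret [16]. Compensating for corruption by a biased estimator is an idea of [10]. Geometrically growing test windows appear in the lower bound of Auer and Chiang [17].

## 2. Preliminaries

### 2.1. Combinatorial Optimization over a Matroid

Let $\mathcal M$ be a loopless matroid on a set $E$ of $N$ **base arms**. Its bases, or **super arms**, form a family $\mathcal B$ and have a common size $K<N$. Let $P$ be the convex hull of their indicator vectors.

In the **uniform matroid**, every $K$-set is a basis. In a **partition matroid**, $E$ is divided into $K$ parts and a basis contains one arm from each. It is **balanced** if the parts have equal size.

### 2.2. Matroid Bandit Optimization

Each round $t=1,\dots,T$ has three steps.

1. The adversary fixes rewards $x(t)\in[0,1]^E$.
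2. The learner draws $A(t)\in\mathcal B$ and earns $\sum_{a\in A(t)}x_a(t)$.
3. The adversary sees $A(t)$ and reports $y_a(t)$ for each $a\in A(t)$.

The learner observes only the reports, which it may clip to $[0,1]$. The adversary knows the algorithm and the past, but not the learner's future coin flips.

Rewards are **adaptive** if they may depend on earlier actions. They are **oblivious** if the whole sequence is drawn before play, and i.i.d. rewards are a special case. Reports may be adaptive in all three settings.

We write $\ell_a(t)=1-x_a(t)$ for the true loss. The regret is
$$\mathcal R_T=\mathbb E\left[\max_{A\in\mathcal B}\sum_{t=1}^T\Big(\sum_{a\in A(t)}\ell_a(t)-\sum_{a\in A}\ell_a(t)\Big)\right].$$

### 2.3. Contamination Model

Let $T_a(t)$ be the number of pulls of $a$ through round $t$. The adversary must satisfy
$$\#\{s\le t: a\in A(s),\ y_a(s)\ne x_a(s)\}\le\epsilon T_a(t)\qquad\text{for all }a,t.\tag{1}$$
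As in [3] and in the estimator analysis of [2], the fraction refers to an arm's own observations. Remark 2 covers additive allowances.

Let $\mathcal R_T^*$ be the minimax regret. We denote the upper and lower limits of $\mathcal R_T^*/(KT)$ as $T\to\infty$ by $\overline\rho$ and $\underline\rho$. The subscripts iid, obl and ad indicate the class of rewards. Both rates are nondecreasing along this list. Throughout,
$$J=1+\ln(N/K),\qquad\lambda=\epsilon\ln(J/\epsilon).$$

## 3. Robust Matroid Bandit Optimization Framework: TMM

### 3.1. Matroid Bandit Optimization Framework

Importance weighting magnifies a false report by the inverse of its sampling probability. Trimmed Matroid Maximization (`TMM`) therefore gives each arm a buffer that withholds its largest weighted losses. The buffer has one cell for each report that could have been false.

**Definition 1 (Budget).** Nonnegative integers $b_a(t)$ form an *$\epsilon$-budget* if:

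1. $b_a(t)$ is nondecreasing in $t$ and known before $A(t)$ is drawn;
2. at most $b_a(t)$ pulls of $a$ are contaminated through round $t$;
3. $b_a(T)\le\epsilon T$ for every $a$, and $\sum_ab_a(T)\le\epsilon(KT+N)$.

Under (1), we use $b_a(t)=\lfloor\epsilon(T_a(t-1)+1)\rfloor$. For a parameter $\gamma\ge0$, put
$$\bar b=\frac{\epsilon KT}{N},\qquad\theta_j=\frac{\epsilon T}{J(j+\bar b)},\qquad\gamma_a(t)=\gamma+\frac{b_a(t)+\bar b}{T}.$$

**Algorithm 1: `TMM` Framework**

Set $\eta=\gamma=\sqrt{K\ln(N/K)/(NT)}$ and start with empty buffers. In each round $t$:

1. Compute $p(t)=\arg\min_{p\in P}\{\eta\sum_{s<t}\langle p,z(s)\rangle+\sum_ap_a\ln p_a\}$.
2. Draw $A(t)\in\mathcal B$ with marginals $p(t)$ and observe the reports.
3. For each arm $a$, run `TRIM`:
   - Add cells until its buffer has $b_a(t)$ of them. Cell $j$ initially contains $\theta_j$.
   - Set $W_a(t)=\mathbb 1\{a\in A(t)\}\,\dfrac{1-y_a(t)}{p_a(t)+\gamma_a(t)}$.
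   - If the buffer is nonempty and its smallest entry $v$ is less than $W_a(t)$, replace that entry by $W_a(t)$ and output $z_a(t)=v$. Otherwise output $z_a(t)=W_a(t)$.

### 3.2. Guarantees of the Trimmed Estimator

The analysis of `TRIM` does not depend on how $p(t)$ is chosen.

**Lemma 1.** Let $0<\epsilon\le1$ and $\gamma\ge0$. Run `TRIM` with an $\epsilon$-budget and any sampling rule whose conditional marginals are $p(t)$. Put $\widehat\ell_a(t)=\mathbb 1\{a\in A(t)\}\ell_a(t)/(p_a(t)+\gamma)$, with $0/0=0$. Then:

(a) $z(t)\ge0$ and $\mathbb E\sum_ap_a(t)z_a(t)^2\le N$.

(b) For every $a$ and $t$, $\ \sum_{s\le t}z_a(s)\le\epsilon T+\sum_{s\le t}\widehat\ell_a(s)$.

(c) $\displaystyle\mathbb E\sum_t\Big(\sum_{a\in A(t)}\ell_a(t)-\langle p(t),z(t)\rangle\Big)\le\gamma NT+(\lambda+3\epsilon)(KT+N)$.

*Proof of Lemma 1.* Part (a) follows from $0\le z_a(t)\le W_a(t)\le\mathbb 1\{a\in A(t)\}/p_a(t)$.

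For (b), fix an arm. We maintain an injection from its contaminated pulls to its cells, such that each pull's value $W$ is at most the content of its cell. Contents never decrease, so only a new contaminated pull needs attention. By Definition 1, an unassigned cell is then available.

If $W$ is not stored, it is at most every entry, and we assign the pull to that cell. If $W$ is stored, we assign the pull to the cell that receives it. Any pull previously assigned there moves to the unassigned cell, whose content is at least the displaced minimum.

The buffer's total content is therefore at least the sum of the contaminated values. The outputs sum to the inputs, plus the initial contents, minus the current contents. Clean pulls satisfy $W_a\le\widehat\ell_a$, and
$$\sum_{j\le\epsilon T}\theta_j\le\frac{\epsilon T}{J}\ln\Big(1+\frac{\epsilon T}{\bar b}\Big)=\frac{\epsilon T}{J}\ln\Big(1+\frac NK\Big)\le\epsilon T.$$
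This proves (b).

For (c), we pass from the true loss to $\langle p,z\rangle$ in three steps. First, the total true loss exceeds the total reported loss by at most $\sum_ab_a(T)\le\epsilon(KT+N)$.

Second, in round $t$ the reported loss exceeds $\langle p(t),W(t)\rangle$ by at most $\sum_{a\in A(t)}\gamma_a(t)/p_a(t)$. Its conditional expectation is at most $\sum_a\gamma_a(t)$. Over all rounds, this contributes at most $\gamma NT+2\epsilon(KT+N)$.

Third, when $W$ replaces an entry $v$, the bound $pW\le1$ gives
$$p(W-z)=pW(1-v/W)\le\ln(W/v).$$
These logarithms telescope within each cell. A value stored in cell $j$ is at most $1/\gamma_a(t)\le T/(j+\bar b)=\theta_jJ/\epsilon$. Each cell thus contributes at most $\ln(J/\epsilon)$, and there are at most $\epsilon(KT+N)$ cells. Adding the three contributions proves (c). □

### 3.3. Theoretical Learning Performance Guarantees

**Theorem 1 (Regret Upper Bound for Adaptive Rewards).** For every matroid, every horizon and every adversary satisfying (1), `TMM` has
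$$\mathcal R_T\le(\lambda+4\epsilon)(KT+N)+4\sqrt{NKT\ln(N/K)}.$$
In particular, $\overline\rho_{\rm ad}\le\min\{1,\lambda+4\epsilon\}$.

*Proof of Theorem 1.* Let $D_a=\sum_t(\widehat\ell_a(t)-\ell_a(t))$. Following [14], the inequality $v/(1+v)\le\ln(1+v)$ gives
$$e^{\gamma\widehat\ell_a(t)}\le1+\gamma\ell_a(t)\mathbb 1\{a\in A(t)\}/p_a(t).$$
The right side has conditional expectation at most $e^{\gamma\ell_a(t)}$, so $\mathbb Ee^{\gamma D_a}\le1$. Two applications of Jensen's inequality yield
$$\mathbb E\max_{A\in\mathcal B}\sum_{a\in A}D_a\le\frac K\gamma\,\mathbb E\ln\Big(\frac1K\sum_ae^{\gamma D_a}\Big)\le\frac{K\ln(N/K)}{\gamma}.\tag{2}$$

By Lemma 5 in the appendix and Lemma 1(b), the following holds simultaneously for all $A\in\mathcal B$:
$$\sum_t\langle p(t),z(t)\rangle-\sum_t\sum_{a\in A}\ell_a(t)\le\epsilon KT+\sum_{a\in A}D_a+\frac{K\ln(N/K)}{\eta}+\frac\eta2\sum_{t,a}p_a(t)z_a(t)^2.$$
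Maximize over $A$, take expectations, and apply (2) and Lemma 1(a),(c). We obtain
$$\mathcal R_T\le(\lambda+4\epsilon)(KT+N)+K\ln(N/K)\Big(\frac1\eta+\frac1\gamma\Big)+\Big(\frac\eta2+\gamma\Big)NT.$$
Substituting $\eta$ and $\gamma$ finishes the proof. □

**Remark 1.** The proof uses only that feasible sets have equal size, so it also applies to families such as perfect matchings. Steps 1 and 2 require convex minimization over $P$ and a decomposition into vertices. Given a linear optimization oracle, such as the greedy algorithm for a matroid, both take polynomial time to any prescribed accuracy [18].

**Remark 2.** Suppose each arm has a known additional allowance of $C$ false reports. Then $\lfloor C+\epsilon(T_a(t-1)+1)\rfloor$ is an $\epsilon'$-budget for $\epsilon'=\epsilon+NC/(KT)$. Theorem 1 holds with $\epsilon'$ in place of $\epsilon$ whenever $\epsilon'\le1$.

### 3.4. Removing the Dependence on $N$ for Oblivious Rewards

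**Theorem 2 (Regret Upper Bound for Oblivious Rewards).** There is a universal constant $C$ such that every partition matroid satisfies $\overline\rho_{\rm obl}\le C\epsilon\ln(1/\epsilon)$.

An arm that has never been exploited can be monitored accurately at negligible cost. We will exploit arms that are each unlikely to be the best one, and collect a short list of arms that outperform them. Trimming is then needed only at the scale of this list.

We isolate the first task as a **scouting game**. There are $n$ slots, with losses in $[0,1]$ fixed in advance. Some arms are initially *fresh*, and arm 1 is not. In each slot, the scout names an arm, which ceases to be fresh. It then receives, for every fresh arm, a report in $[0,1]$ within $\zeta$ of that arm's loss. Reports may depend on the entire past.

Let $Z$ be the average true loss of the named arms. Let $\mu_Q$ be the $Q$-th smallest average report among arms that are fresh at the end. Set $\mu_Q=1$ if fewer than $Q$ remain.

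**Lemma 2.** There is a universal $u_0$ with the following property. For all integers $u\ge u_0$ and $N$, there are a number of slots $n(u,N)$ and a randomized scout $\Sigma_u$ such that:

(i) each initially fresh arm is named with probability at most $1/u$;

(ii) $\mathbb E[Z-\mu_{u^8}]\le3\zeta+1/u$.

*Proof of Lemma 2.* If $u^8>N$, use one slot and name arm 1. Otherwise, by downward induction, assume that $\Sigma_U$ exists for $U=u^5$. Put $Q=U^8$, $B=u^3$ and $m=2QB$.

**Construction.** Use $B$ batches of $n(U,N)$ slots. Run exponential weights with learning rate $1/u$ on experts $0,\dots,m$. Initially all have weight 1 and are unassigned. In each batch:

1. Delete every assigned expert whose arm is no longer fresh. Then, while some assigned expert has more than a $1/(2u^4)$ share of the remaining weight, delete it and call it *heavy*.
2. Draw an expert according to the weights. If it is assigned, name its arm throughout the batch. Otherwise *delegate*: run a new copy of $\Sigma_U$ on this batch.
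3. Charge each assigned expert its arm's average report in the batch, or 1 if the arm is no longer fresh. Charge each unassigned expert the batch's $\mu_Q$ if we delegated, and its $\mu_{2Q}$ otherwise.
4. Take the $2Q$ fresh arms with the smallest average reports in the batch, or all fresh arms if fewer remain. Assign each one that has never been assigned to a new expert among $1,\dots,m$.

A given fresh arm is named with probability at most $B(1/(2u^4)+1/U)\le1/u$. This proves (i).

**One batch.** Condition on the history before its draw. Let $q$ be the weight share of the assigned experts. Let $Z'$ be the average true loss of the named arms in this batch, and let $H$ be the weighted average charge. Put $\bar\mu=\mathbb E[\mu_Q\mid\text{delegate}]$.

Let $\nu$ be the $2Q$-th smallest true batch average among the arms fresh at its start, or 1 if there are fewer. The true batch averages do not depend on the draw, because losses are fixed in advance.

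By (i) for $\Sigma_U$ and Markov's inequality, delegation names more than $Q$ of the best $2Q$ arms with probability at most $2/U$. Hence $\bar\mu\le\nu+\zeta+2/U$. Without delegation, $\mu_{2Q}\ge\nu-\zeta$. The expected charge of an unassigned expert is therefore at least $\bar\mu-q(2\zeta+2/U)$.

An assigned expert's charge is at least its arm's true average minus $\zeta$. Also, $\mathbb E[Z'\mid\text{delegate}]\le\bar\mu+3\zeta+1/U$ by (ii) for $\Sigma_U$. Consequently,
$$\mathbb E[Z'-H]\le q\zeta+(1-q)\Big(3\zeta+\frac1U+q\Big(2\zeta+\frac2U\Big)\Big)\le3\zeta+\frac3U.\tag{3}$$
The coefficient of $\zeta$ has not grown, so reporting errors do not accumulate through the recursion.

**All batches.** The total weight starts at $m+1$ and never increases. It stays at least $e^{-u^2}$ because expert 0 is never deleted. The number of heavy experts is thus at most $2u^4(\ln(m+1)+u^2)$, which is less than $u^8$ for large $u$.

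Suppose at least $u^8$ arms finish fresh. Among the best $u^8$ by overall average report, choose one whose expert, if it has one, was never deleted. Compare with that expert, or with expert 0 if the arm was never assigned.

In each batch before the assignment batch, the arm's report is at least the batch's $\mu_{2Q}\ge\mu_Q$. In later batches, its report equals the expert's charge. The expert's total charge is therefore at most $B\mu_{u^8}+1$. By Lemma 6,
$$\frac1B\sum_{\text{batches}}H\le\mu_{u^8}+\frac1B+\frac{\ln(m+1)}{u^2}+\frac1{8u}.$$
This also holds if fewer than $u^8$ arms finish fresh, since then $\mu_{u^8}=1$. As $m=2u^{43}$, combining it with (3) proves (ii) for all sufficiently large $u$. □

*Proof of Theorem 2.* Regret is additive over the parts, so assume $K=1$. Fix the loss sequence and a best arm $a^*$. Put
$$B=\lceil1/\epsilon\rceil,\qquad u=\max\{u_0,B^2\},\qquad Q=u^8,\qquad m=BQ+1.$$
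Divide the horizon into $B$ phases, each with $n(u,N)$ slots of equal length. Terms written $O(1)$ below may depend on $N$ and $\epsilon$, but not on $T$. We ignore $O(1)$ leftover rounds.

**Scouting.** Maintain a list that initially contains arm 1. An arm is fresh until it is named or listed. Run a new copy of $\Sigma_u$ in each phase, taking a slot's loss to be the average over its rounds. After the phase, list the $Q$ fresh arms with the smallest average reports in it, or all fresh arms if fewer remain.

To produce the reports, number all slots consecutively. In slot $s$, probe every arm in $2^sn_0$ rounds, chosen uniformly at random and disjointly. By Lemma 7, we can choose $n_0=O(1)$ so that, with probability at least $1-\epsilon$, every true probe average is within $\epsilon$ of its slot average. Condition on such a schedule; failure costs at most $\epsilon T$ in expectation. Probing takes $O(1)$ rounds in total.

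Fresh arms will be pulled only in probes. Through slot $s$, each has fewer than $2^{s+1}n_0$ pulls. By (1), at most a $2\epsilon$ fraction of its probes in slot $s$ are contaminated. The reported probe averages therefore realize the scouting game with $\zeta=3\epsilon$.

**Playing.** In the other rounds, we choose among channels $0,\dots,m$. Channel 0 pulls the arm currently named by the scout. Channel $i\ge1$ pulls the $i$-th listed arm, once it exists.

Expert $i$ uses channel 0 until channel $i$ opens, and channel $i$ afterwards. Expert 0 always uses channel 0. We draw an expert by exponential weights and play its channel. Every expert is charged the `TRIM` output of its current channel, computed from the channel probabilities with $\gamma=0$.

A channel's budget in round $t$ is $\lfloor\epsilon(1+\sum_aT_a(t-1))\rfloor$, where the sum covers the arms attached to it so far. Each arm is attached to at most two channels. These numbers thus form a $2\epsilon$-budget on $m+1$ channels, and we run `TRIM` with those parameters.

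Let $v(t)$ be channel 0 until $a^*$ is listed, and the channel of $a^*$ afterwards. This is the path of one expert, and $v(t)$ is known before the draw in round $t$. Apply Lemma 5 to the experts, Lemma 1(b) to the two channels on this path, and Lemma 1(a),(c). With a learning rate of order $T^{-1/2}$, the learner's expected loss is at most
$$\mathbb E\sum_t\ell_{v(t)}(t)+2\epsilon T\Big(\ln\frac{1+\ln(m+1)}{2\epsilon}+5\Big)+o(T).\tag{4}$$

It remains to compare $v(t)$ with $a^*$. Consider the phases that begin with $a^*$ fresh. By Lemma 2(ii), the expected sum of $Z-\mu_Q$ over them is at most $B(3\zeta+1/u)$. In all but the last, $a^*$ is neither named nor listed, so $\mu_Q$ is at most its true phase average plus $\zeta$.

After these phases, $v(t)$ pulls $a^*$ unless $a^*$ was named while fresh. That event has probability at most $B/u$. Thus
$$\mathbb E\sum_t\big(\ell_{v(t)}(t)-\ell_{a^*}(t)\big)\le T\Big(4\zeta+\frac1u+\frac1B+\frac Bu\Big)+O(1)\le15\epsilon T+O(1).$$
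Since $m$ is polynomial in $1/\epsilon$, the theorem follows from (4). □

**Remark 3.** Theorem 2 concerns the long-run rate. Its probing cost is constant in $T$ but grows very quickly with $N$, so it is not a practical replacement for `TMM`.

## 4. Lower Bounds

We use two simple reductions. First, suppose a randomized adversary forces regret $R$ on every learner with $d$ arms and $K=1$. Independent copies then force regret $KR$ on the partition matroid with $K$ parts of size $d$. Indeed, regret is additive, and a learner for one part can simulate all the other parts.

Second, it suffices to consider horizons divisible by any fixed integer. The adversary can give equal rewards in the remaining rounds.

We start with the stochastic rate, taking care that (1) holds at every time.

**Lemma 3.** On a uniform or balanced partition matroid with $N\ge5K$,
$$\epsilon/16\le\underline\rho_{\rm iid}\le\overline\rho_{\rm iid}\le2\epsilon.$$

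*Proof of Lemma 3.* For the upper bound, pull every arm at least $\sqrt T$ times, then commit to the empirically best basis. Each estimate has expected error at most $\epsilon+o(1)$.

For the lower bound, take $K$ disjoint groups of five arms, one group per part in the partition case. In each group, independently choose a uniformly random special arm. Its reward is Bernoulli$(\epsilon/4)$, independently of everything else. All other rewards are zero. The adversary reports zero whenever (1) permits.

Fix a group, and compare with the run in which its special arm always has reward zero. By Lemma 8, the runs differ with probability at most $1/4$.

Consider the number of pulls of the special arm minus one fifth of the pulls in its group. This lies in $[-4T/5,4T/5]$ and has mean zero in the comparison run. Its actual mean is therefore at most $2T/5$. Summing over groups, the special arms receive at most $KT/5+2KT/5$ pulls in expectation. The regret is at least $(\epsilon/4)(2KT/5)\ge\epsilon KT/16$. □

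The main construction makes the learner build up allowances on many arms, which then appear to turn bad. The learner must check each such set at every later time scale. If it fails to do so, part of the set can gain a hidden advantage, and the adversary repeats the attack within that part. The number of arms permits about $\ln(N/K)$ repetitions, which produces about $\ln\ln(N/K)$ additional time scales.

**Lemma 4.** Let $\delta\in(0,1/4]$ be rational and let $0<h\le\delta^2/2$. Let $M\ge5$ and $n\ge1$ be integers with $KM^n\le N$. On the uniform matroid,
$$\underline\rho_{\rm ad}\ge(1-\delta)\Big(1-\frac4M\Big)\min\Big\{(1-3\delta)\,\epsilon\ln\frac{\delta^3n}{8h},\ \frac h4\Big\}-\epsilon.$$

*Proof of Lemma 4.* We may assume that the logarithm is positive. Put
$$L=\frac{(1-\delta)T}{n},\qquad\kappa=1-\delta-\delta^2,\qquad w_m=\delta\kappa^mT.$$
Let $\Lambda$ be the number of integers $m\ge0$ with $w_m\ge8hL/\delta^2$. It does not depend on $T$, and $\Lambda\ln(1/\kappa)\ge\ln(\delta^3n/(8h))$. Since $\ln(1/\kappa)\le\delta(1+\delta)/\kappa$ and $\delta-h\ge\delta(1-\delta/2)$,
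$$(\delta-h)\Lambda\ge(1-3\delta)\ln\frac{\delta^3n}{8h}.\tag{5}$$

Blocks $1,\dots,n$ have $L$ rounds each. Block $n+1$ consists of the last $\delta T$ rounds. Set $s_j=KM^{n+1-j}$ for $j\le n+1$, $s_{n+2}=K$, and $q_j=2KL/s_j$. Take $T$ such that $L$, all $q_j$, and $w_0,\dots,w_\Lambda$ are integers.

Call the loss $1-\delta$ the *baseline*. An arm's *advantage* is the sum, over past rounds, of the baseline minus its true loss.

**The adversary.** Each arm *shows* a loss, which is reported if the arm is pulled. The shown loss is 1 unless specified below. It equals the true loss except in rule 3. All ties and choices of subsets are resolved by a fixed rule.

1. *Pool.* Block $j$ starts with a pool $S_j$ of $s_j$ arms and a number $V_j$. The first pool is arbitrary and $V_1=0$. For $j\le n$, a pool arm shows the baseline until it has been pulled $q_j$ times in the block. It shows $1-\delta+h$ for the rest of the block. Let $f_{j,a}\le q_j$ count its pulls at the baseline, and put $f_j=\sum_af_{j,a}$. In block $n+1$, the pool always shows the baseline.

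2. *Retirement.* In block $j\le n$, at most $s_j/2$ pool arms reach $q_j$ pulls. At its end, choose a reserve $U_j$ of $s_{j+1}$ pool arms that did not, and retire $F_j=S_j\setminus U_j$. Put $U_{n+1}=S_{n+1}$.

3. *Hiding.* The windows of $F_j$ are the disjoint intervals $(jL+w_{m+1},\,jL+w_m]$ for $0\le m<\Lambda$. Secretly choose one index $m_j$ uniformly, independently for each $j$. During that window, an arm $a\in F_j$ has true loss 0 as long as it has been pulled fewer than $\lfloor\epsilon f_{j,a}\rfloor$ times in the window. It still shows 1.

4. *Firing.* An arm $a\in F_j$ is *neglected* in a window if it is pulled fewer than $\lfloor\epsilon f_{j,a}\rfloor$ times there. A window is *unguarded* if at least $s_{j+1}$ arms are neglected. If window $m_j$ is unguarded, then $j$ *fires* at its end. Choose a set $H_j$ of $s_{j+1}$ neglected arms. For the rest of the current block, these show $1-\delta+h$, or the baseline if it is block $n+1$.

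5. *Next pool.* At the end of block $k$, the reserve $U_k$ is a candidate with value $V_k$. For each $j$ that fired during block $k$, the set $H_j$ is a candidate with value $V_j+hL(k-j+1)$. Let $V_{k+1}$ be the largest value, and take $S_{k+1}$ to be $s_{k+1}$ arms of the corresponding candidate.

True losses are determined before each action. Each use of rule 3 falsifies at most $\epsilon f_{j,a}$ reports, after $f_{j,a}$ truthful ones in block $j$. Hence (1) holds.

An arm of $F_j$ can return to a pool only through $H_j$. Thus the sets $F_j$ for indices that never fire are disjoint, and they show 1 forever after retirement.

**The comparator.** We claim that each arm of $S_k$ has advantage at least $V_k$ when that pool is formed. A reserve arm keeps its advantage throughout its block.

Suppose $j$ fires in block $k$ with $m_j=m$. An arm of $H_j$ loses at most $hL$ in block $j$, and at most $hL$ between firing and the end of block $k$. During the $w_m$ rounds in between, it gains $(1-\delta)w_m-w_{m+1}=\delta^2w_m$. Its net gain is at least
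$$\delta^2w_m-2hL\ge h(w_m+2L)\ge hL(k-j+1).$$
Here we used $h\le\delta^2/2$ and $\delta^2w_m\ge8hL$. The claim follows by induction.

Associate with each firing the integer interval $[j,k]$. The union of these intervals contains every fired index. A minimal subcover splits into two families of disjoint intervals, by taking alternate members. One family has total size at least half the number of firings. Since $V_k$ is nondecreasing, rule 5 gives
$$V_{n+2}\ge\frac{hL}{2}\,\#\{j:j\text{ fires}\}.\tag{6}$$
We use the basis $S_{n+2}$ as the comparator.

**The learner's loss.** No shown loss is below the baseline. In block $j\le n$, each of the $KL-f_j$ pulls not counted by $f_j$ exceeds it by at least $h$. Any pull showing 1 contributes a further $\delta-h$.

In a guarded window of $F_j$, at most $2s_{j+1}$ arms of $S_j$ are in the reserve or neglected. Together they account for at most $2s_{j+1}q_j=4KL/M$ of $f_j$. The window therefore contains at least $\epsilon(f_j-4KL/M)^+-N$ pulls of $F_j$.

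Finally, the learner's true loss is at least its shown loss minus $\epsilon KT$. Let $g_j$ be the number of guarded windows of $F_j$. Combining these observations with (6),
$$\mathcal R_T\ge\sum_{j=1}^n\mathbb EY_j-\epsilon KT-n\Lambda N,\tag{7}$$
where
$$Y_j=h(KL-f_j)+\begin{cases}hKL/2,&j\text{ fires},\\(\delta-h)\,\epsilon\,(f_j-4KL/M)^+g_j,&\text{otherwise}.\end{cases}$$

**Averaging over the secret window.** Fix $j$, the learner's coins, and all $m_i$ with $i\ne j$. Consider the run in which hiding and firing are disabled for $j$. Let $x$ be the fraction of the windows of $F_j$ that are unguarded in this run.

The shown losses depend on $m_j$ only through firing. The actual run therefore has the same actions and reports as this run until $j$ fires, and throughout if it does not. So $j$ fires with conditional probability $x$, and otherwise $g_j=(1-x)\Lambda$. Also, $f_j$ does not depend on $m_j$.

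Put $\phi=1-f_j/(KL)$, $\beta=1-4/M$ and $\Gamma=\min\{(\delta-h)\epsilon\Lambda,\ h/4\}$. The conditional expectation of $Y_j/(KL)$ is at least
$$h\phi+\frac{hx}{2}+\Gamma(1-x)^2(\beta-\phi)^+\ \ge\ h\phi+\frac{hx}{2}+\Gamma(\beta-\phi-2x)\ \ge\ \beta\Gamma.$$
Insert this into (7), use $nL=(1-\delta)T$ and (5), and let $T\to\infty$. □

**Theorem 3 (Lower Bound for Adaptive Rewards).** There is a universal $c>0$ such that every uniform or balanced partition matroid with $N\ge5K$ satisfies
$$c\min\{1,\lambda\}\le\underline\rho_{\rm ad}\le\overline\rho_{\rm ad}\le\min\{1,7\lambda\}.$$
Moreover, for every $\xi>0$ there are $d_0$ and $\lambda_0>0$ such that, if $N/K\ge d_0$ and $\lambda\le\lambda_0$, then
$$(1-\xi)\lambda\le\underline\rho_{\rm ad}\le\overline\rho_{\rm ad}\le(1+\xi)\lambda.$$

*Proof of Theorem 3.* Put $G=\ln(J/\epsilon)=\lambda/\epsilon$. We have $G\ge\ln2$, and $G\to\infty$ as $N/K\to\infty$, uniformly in $\epsilon$. Theorem 1 gives both upper bounds.

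The adversary of Lemma 4 does not depend on the learner's algorithm. By the product reduction, the lemma therefore also holds for balanced partition matroids.

Fix $\delta$ and $M\le N/K$, and take
$$n=\lfloor\log_M(N/K)\rfloor,\qquad h=\min\{4\lambda,\delta^2/2\}.$$
Since $J\le3n\ln M$ and $\ln G\le\delta G+\ln(1/\delta)$,
$$\ln\frac{\delta^3n}{8h}\ge G-\ln G-\ln\frac{96\ln M}{\delta^3}\ge(1-\delta)G-C',$$
where $C'>0$ depends only on $\delta$ and $M$. Hence
$$\underline\rho_{\rm ad}\ge(1-\delta)^2(1-3\delta)\Big(1-\frac4M\Big)\min\Big\{\lambda,\frac{\delta^2}{8}\Big\}-(C'+1)\epsilon.$$

For the first claim, take $\delta=1/4$ and $M=5$, and use $\epsilon\le16\underline\rho_{\rm ad}$ from Lemma 3. For the second, choose $\delta$ small and $M$ large in terms of $\xi$, and set $\lambda_0=\delta^2/8$. The last term equals $(C'+1)\lambda/G$, which is at most $\xi\lambda/2$ once $N/K$ is large. □

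**Remark 4.** Fix any $\epsilon>0$. For sufficiently large $N/K$, every learner has long-run regret at least $c$ per selected arm and round on these matroids, where $c$ does not depend on $\epsilon$. The tolerance of a constant contamination fraction found in [2] thus fails for adaptive rewards. By Theorem 2, it survives for oblivious rewards on partition matroids.

**Theorem 4 (Lower Bound for Oblivious Rewards).** Let $K=1$ and $N\ge2$, and let $T$ be divisible by a power of two exceeding $2/\epsilon$. Suppose a learner has regret at most $R_0$ on all uncontaminated oblivious sequences, and at most $R_1$ on all oblivious sequences under (1). Then
$$R_0\ge\frac{\epsilon T}{864}\log_2\frac{T}{72R_1+2\epsilon T}.\tag{8}$$
Furthermore, on every balanced partition matroid with $N\ge5K$, both $\underline\rho_{\rm obl}$ and $\overline\rho_{\rm obl}$ are $\Theta(\epsilon\ln(1/\epsilon))$.

*Proof of Theorem 4.* In the first half of the horizon, arms 1 and 2 have loss 0. All other arms have loss 1 throughout. Let $G_a$ be the event that arm $a$ is pulled at least $T/8$ times in the first half.

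If the probability that neither $G_1$ nor $G_2$ occurs is at least $1/3$, then $R_0\ge T/12$, which implies (8). Otherwise fix $a\in\{1,2\}$ with $\mathbb P(G_a)\ge1/3$.

Define a clean instance $\nu_a$ as follows. In the second half, arm $a$ has loss 1 and the other of the two arms has loss $17/18$.

For each $w=T/2^i>\epsilon T$ with $i\ge1$, define $\nu_{a,w}$ by changing arm $a$. Its loss is 0 in the window $(T/2+w/2,\,T/2+w]$ and $17/18$ afterwards. Within the window, the adversary reports loss 1 whenever (1) permits.

Let $\pi_w$ be the probability under $\nu_a$ that $G_a$ occurs and arm $a$ is pulled at most $\epsilon T/8$ times in the window. On this event, the two instances produce the same observations through the window. Under $\nu_{a,w}$, the learner then loses at least $\frac{17}{18}\cdot\frac{3w}{8}\ge w/3$ to arm $a$ within the window.

The learner can gain on arm $a$ only in the preceding $w/2$ rounds, and by at most $w/36$ in total. Therefore
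$$R_1\ge w\Big(\frac{\pi_w}{3}-\frac1{36}\Big).$$

For $w>36R_1+\epsilon T$, this forces $\pi_w<1/6$. Under $\nu_a$, arm $a$ is then pulled more than $\epsilon T/8$ times in the window with probability at least $1/6$. Each pull costs $1/18$, so the window contributes at least $\epsilon T/864$ to the regret. There are at least $\log_2(T/(72R_1+2\epsilon T))$ such disjoint windows. This proves (8).

The argument uses only the finite family of instances $\nu_a$ and $\nu_{a,w}$. If a learner's largest regret on this family is $rT$, it shows that
$$r\ge\min\Big\{\sqrt\epsilon,\ \frac{\epsilon}{864}\log_2\frac1{74\sqrt\epsilon}\Big\}.$$
The achievable regret vectors form a convex set, since learners can be mixed. By separation, one distribution on the family forces this bound on every learner. The product reduction extends it to balanced partition matroids.

Thus $\underline\rho_{\rm obl}\ge c_1\epsilon\ln(1/\epsilon)-c_2\epsilon$ for universal constants $c_1,c_2>0$. Lemma 3 absorbs the last term, and Theorem 2 supplies the upper bound. □

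**Remark 5.** By (8), a learner with sublinear regret on all clean sequences has $R_1\ge(1-2\epsilon-o(1))T/72$ for every fixed $\epsilon<1/2$. It is therefore impossible to attain the optimal rates for all $\epsilon$ without knowing $\epsilon$.

## 5. Conclusion

We determined the long-run price of contamination for non-stochastic bandits on balanced partition matroids with $N\ge5K$. Oblivious rewards raise the stochastic price by a factor of order $\ln(1/\epsilon)$. Adaptive rewards add a further cost of order $\epsilon\ln\ln(N/K)$, so no fixed contamination fraction is tolerable at every problem size. Online trimming attains the adaptive bound on every matroid, with an asymptotically optimal leading constant in the worst case.

Three questions remain open. The first is whether the dimension-free bound for oblivious rewards extends to all matroids, and whether it can be reached at moderate horizons. The second is the exact adaptive rate when $\epsilon\ln\ln(N/K)$ converges to a positive constant. The third is the rate when the contaminating adversary can foresee the learner's coin flips.

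## Appendix A. Useful Facts for Online Learning

**Lemma 5 (Entropic regularization; see [6] and [19, Chapter 28]).** Let $z(t)\ge0$ be arbitrary, and define $p(t)$ by step 1 of Algorithm 1 with any $\eta>0$. For every $A\in\mathcal B$,
$$\sum_t\langle p(t)-\mathbb 1_A,z(t)\rangle\le\frac{K\ln(N/K)}{\eta}+\frac\eta2\sum_{t,a}p_a(t)z_a(t)^2.$$

This is the standard regularized-leader bound. The regularizer ranges within $[-K\ln(N/K),0]$ on $P$. Each round's stability term is at most $\eta^{-1}\sum_ap_a(e^{-\eta z_a}-1+\eta z_a)\le\frac\eta2\sum_ap_az_a^2$. The case $K=1$ is exponential weights.

**Lemma 6 (Exponential weights with deletions).** Run exponential weights with rate $\eta$ on $m+1$ experts for $B$ steps, with charges in $[0,1]$. Experts may be deleted between steps. The total weighted charge exceeds the charge of any undeleted expert by at most $\ln(m+1)/\eta+\eta B/8$.

*Proof.* By Hoeffding's lemma, a step with weighted charge $H$ changes the logarithm of the total weight by at most $-\eta H+\eta^2/8$. Deletions only decrease it. The final total weight is at least the weight of the undeleted expert. □

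## Appendix B. Probability and Statistics Tools

**Lemma 7 (Hoeffding [20]).** Sample $k$ numbers uniformly without replacement from a finite population in $[0,1]$. Their average differs from the population average by more than $r$ with probability at most $2e^{-2kr^2}$.

**Lemma 8 (Maximal inequality).** If $S_k$ is the sum of the first $k$ terms of an i.i.d. Bernoulli$(q)$ sequence, then $\mathbb P(\exists k:S_k>\epsilon k)\le q/\epsilon$.

This is Doob's inequality for the nonnegative reversed martingale $S_k/k$.
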